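# DoubleGen at Its Optimum: Where Counterfactual Diffusion Loses Double Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

DoubleGen trains a generative model on a doubly robust risk. This risk integrates the loss against a signed measure, which no sampler can reproduce. We ask what a diffusion model that minimizes it generates instead, and whether the samples remain doubly robust. We identify the generated law exactly, and compute its limit when the outcome consists of a few confounded attributes and many Gaussian details. Double robustness holds down to the noise level at which the model memorizes, and is lost by the end of sampling. With a correct outcome model and normalized weights, the generated attribute frequencies are consistent only if inverse probability weighting alone would have been. If the synthetic outcomes are cached, the frequencies are inconsistent even when both nuisances are exactly right, unless there was no confounding bias to remove. We also determine what survives for arbitrary outcomes in the unit ball of $\mathbb R^d$. A Wasserstein product remainder $\rho$ causes a worst-case error of exact order $\min\{1,\rho\sqrt{d+\log(1/\rho)}\}$.

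## 1 Introduction

A generative model trained on confounded data gets the frequencies of attributes wrong. Luedtke and Fukumizu (2025) illustrate this with celebrity faces: a model trained on smiling faces shows lipstick more often than the population wears it. Their remedy, DoubleGen, replaces the training risk by an augmented inverse probability weighted (AIPW) risk. That risk is unbiased if either a propensity model or an outcome model is correct.

Does a model that fits this risk perfectly get the frequencies right? For the competing methods the answer is simple. An unrestricted diffusion model reproduces the probability measure it was trained on. Inverse probability weighting (IPW) and plug-in training therefore recover each frequency at rate $n^{-1/2}$, in any dimension, if their one nuisance is correct. The AIPW measure also has the right frequencies. However, it has negative mass, which the sampler must cancel against positive mass somewhere. Table 1 shows that this cancellation can undo the correction.

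**Table 1:** Limiting frequency of a faint binary attribute (Example 1). The target is 50%, and the frequency among treated units is 90%.

| | Both nuisances right | Only outcome model right |
|---|---|---|
| IPW diffusion | 50% | 90% |
| Plug-in diffusion | 50% | 50% |
| Signed measure that DoubleGen trains on | 50% | 50% |
| DoubleGen diffusion | 50% | **90%** |
| DoubleGen diffusion, cached synthetic outcomes | **37%** | **63%** |

**Contributions.** We identify the law generated by the minimizer of a signed score matching risk (Sec. 4.1). Our main result gives its exact high-dimensional limit, with necessary and sufficient conditions for consistency (Sec. 4.2). We then find its worst-case Wasserstein bias up to universal constants (Sec. 4.3). Finally, we give two safeguards (Sec. 5).

## 2 Related work and motivation

Existing guarantees for doubly robust generation control the complexity of the hypothesis class. Luedtke and Fukumizu (2025) require a finite entropy integral, and their diffusion bound measures outcome model error in $\chi^2$ divergence. Dance et al. (2026) and Guan et al. (2026) develop debiased flow matching. The latter allow Wasserstein error in the outcome model, at the cost of negative powers of a smoothing bandwidth. These guarantees do not describe what the objective favors once the class is large enough to fit it.

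Signed targets were studied by Liao et al. (2026), whose work is closest to our Thm. 1. They show that a rectified flow avoids the negative region and reproduces the signed density on an implicitly defined reachable set. They also interpret the lost mass as annihilating particles. We treat the stochastic sampler, whose law is a different one, and compute the statistical consequences.

The collapse time, at which an empirical score commits to one training point, is due to Biroli et al. (2024). We locate it with the soft covering argument of Han and Verdú (1993). The new task is to determine which positive mass is cancelled at that time.

In classification, flexible models can exploit negative terms in an unbiased risk (Kiryo et al., 2017) and ignore importance weights (Byrd and Lipton, 2019). Diffusion models respect nonnegative weights exactly, so the failure found here comes from augmentation.

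## 3 Setting

We observe $n$ independent copies of $(X,A,Y)$, with $Y\in\mathbb R^d$. Let $P_x$ be the law of $Y$ given $A=a^\star$ and $X=x$, and let $\alpha(x)=1/P(A=a^\star\mid X=x)$. The counterfactual law is $\mathbb P=\int P_x\,P_X(dx)$. We treat the nuisance estimates $\hat\alpha$ and $\hat P_x$ as fixed, and assume the following throughout.

**C1)** *Strong positivity:* $\alpha$ and $\hat\alpha$ take values in $[1,\Lambda]$.

With $w_i=1(A_i=a^\star)\hat\alpha(X_i)$, the DoubleGen risk is $\int\ell(\theta,y)\,Q_n(dy)$, where
$$
Q_n=\frac1n\sum_{i=1}^n\big\{w_i\delta_{Y_i}+(1-w_i)\hat P_{X_i}\big\}.
$$
This signed measure has mass one. We call it the *fresh* version, since it corresponds to drawing new synthetic outcomes at each gradient step, as in the original algorithm. The *cached* version replaces each $\hat P_{X_i}$ by the empirical law of a fixed number $M\ge1$ of draws from it.

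Let $\gamma_t$ be the $N(0,tI)$ density. For a finite signed measure $\mu$, write $\mu_t=\mu*\gamma_t$ and $\|\mu\|=|\mu|(\mathbb R^d)$. For a measure called $Q$, write $q_t=Q*\gamma_t$.

Rescaling space and time turns the Ornstein–Uhlenbeck noising process into Brownian motion $B$. The denoising loss becomes
$$
\ell(\theta,y)=\int_{\underline t}^{\overline t}E\big|\theta(y+B_t,t)+B_t/t\big|^2\,\varpi(t)\,dt
$$
for a continuous weight $\varpi>0$. The sampler starts from $N(0,(1+\overline t)I)$ and runs from time $\overline t$ down to $\underline t$, with drift $\theta$ and unit diffusion. We minimize over the class $\Theta_b$ of all measurable $\theta$ with $|\theta(x,t)|\le b/\sqrt t$. This keeps an output bound of the form used by Luedtke and Fukumizu, and drops their restriction on the architecture.

## 4 Theoretical guarantees

### 4.1 Overview

Our results rest on a description of the generated law. Start a Brownian particle from each piece of positive mass, and keep it if the smoothed signed density stays positive along its whole path:
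$$
\nu_Q(dy):=\Pr\{q_t(y+B_t)>0\text{ for all }t>0\}\;Q^+(dy).\tag{1}
$$

**Theorem 1 (Generated law).** *Let $Q$ be a finite signed measure of mass one. The risk $\int\ell(\theta,y)Q(dy)$ has an a.e. unique minimizer over $\Theta_b$. As $b\to\infty$, and then $\overline t\to\infty$ and $\underline t\to0$, the law it generates converges weakly to $\nu_Q$, which is a probability measure. Moreover, $\|\nu_Q-\nu_{Q'}\|\le\|Q-Q'\|$ for any other such $Q'$.*

No normalizing constant is needed in (1), and $\nu_Q=Q$ when $Q\ge0$. We study $\nu_n:=\nu_{Q_n}$. Informally, negative mass cancels whichever positive mass it meets first. In high dimensions it meets the observed outcomes only at a high noise level, where the attributes may no longer be visible.

### 4.2 Attribute frequencies in high dimensions

The main result uses three further conditions.

**C2)** *Attributes and details:* $Y=(V,G)\in\mathbb R^k\times\mathbb R^{d_n}$. The law of $(X,A,V)$ is fixed, and $G\sim N(0,\Sigma_n)$ is independent of $(X,A,V)$. The outcome model is $\hat P_x=\hat H_x\otimes N(0,\Sigma_n)$, for a fixed kernel $\hat H$ dominated by a σ-finite measure.

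**C3)** *One correct nuisance:* $\hat\alpha=\alpha$, or $\hat P_x=P_x$ for all $x$.

**C4)** *Convergent collapse time:* the $\Sigma_n$ are positive definite with uniformly bounded eigenvalues. The solution $t_n$ of $\frac12\log\det(I+\Sigma_n/t_n)=\log n$ converges to some $t_*\in(0,\infty)$.

The attributes and their dependence on $(X,A)$ are otherwise arbitrary. Let $\mathsf p$ be the counterfactual law of $V$, and define measures on $\mathbb R^k$ by
$$
\mathsf a=E[w\,\delta_V],\qquad \mathsf r=E[(1-w)\hat H_X],\qquad \mathsf b=\mathsf a+E[1(A\ne a^\star)\hat H_X].
$$
These are the IPW limit, the augmentation, and the positively weighted part of a cached training set. By C3, $\mathsf a+\mathsf r=\mathsf p$. A subscript $*$ denotes convolution with $\gamma_{t_*}$.

**Theorem 2 (Limiting attribute law).** *Suppose C1–C4.*

*(a) In both versions, the sampler stopped at a fixed $\underline t>t_*$ (with $b\to\infty$, then $\overline t\to\infty$) is within $o_P(1)$ of $\mathbb P*\gamma_{\underline t}$ in total variation.*

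*(b) For every Borel set $D$, $\nu_n\{V\in D\}\to\nu_\infty(D)$ in probability. In the fresh version,*
$$
\nu_\infty(dv)=E\Big[1\wedge\frac{\mathsf p_*}{\mathsf a_*}(v+B_{t_*})\Big]\mathsf a(dv)+\Pr\{\mathsf r_t(v+B_t)>0\ \ \forall t\in(0,t_*]\}\,\mathsf r^+(dv).\tag{2}
$$
*In the cached version, for every fixed $M$,*
$$
\nu_\infty(dv)=E\Big[\frac{\mathsf p_*}{\mathsf b_*}(v+B_{t_*})\Big]\mathsf b(dv).\tag{3}
$$

The first term in (2) comes from copies of training outcomes, and the second from new outcomes. Formula (3) is one step of the Richardson–Lucy (EM) algorithm for deconvolving $\mathsf p_*$, started from $\mathsf b$ (Richardson, 1972; Lucy, 1974). In effect, the cached model discards the negative weights and then takes a single EM step toward the target.

**Corollary 1 (Exact conditions for consistency).** *Suppose C1–C4.*

*(a) In the fresh version, $\nu_\infty=\mathsf p$ if and only if $\mathsf a\le\mathsf p$ or $\mathsf a\propto\mathsf p$. In particular, if $E[w]=1$, DoubleGen is consistent if and only if IPW is.*

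*(b) In the cached version, $\nu_\infty=\mathsf p$ if and only if $\mathsf b\propto\mathsf p$. When both nuisances are correct, this holds if and only if $\mathrm{Law}(V\mid A=a^\star)=\mathsf p$.*

*(c) In the fresh version $\|\nu_\infty-\mathsf a\|\le\|\mathsf p_*-\mathsf a_*\|$. In the cached version $\|\nu_\infty-\bar{\mathsf b}\|\le\|\mathsf p_*-\bar{\mathsf b}_*\|$, where $\bar{\mathsf b}=\mathsf b/\|\mathsf b\|$.*

Part (c) says that the model corrects at most the bias that is still visible at the collapse time.

**Example 1 (A binary attribute).** Let $X=V=\pm\beta$ with equal probabilities, and let the propensities be $0.9$ at $+\beta$ and $0.1$ at $-\beta$. Put $\kappa=\beta/\sqrt{t_*}$. Take a correct outcome model and $\hat\alpha\equiv2$. By part (c), the fresh version generates $+\beta$ with limiting frequency at least $0.5+0.8\,\Phi(-\kappa)$, where $\Phi$ is the normal distribution function. Table 1 gives the limits as $\kappa\to0$.

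For isotropic details with $d_n\gg\log n$, we have $\kappa^2\sim2\beta^2\log n/\operatorname{tr}\Sigma_n$. Making the bias small thus requires a sample size exponential in $\operatorname{tr}\Sigma_n/\beta^2$. Plug-in training with the same outcome model has error $O_P(n^{-1/2})$.

### 4.3 The sharp Wasserstein remainder

We now drop C2–C4 and ask how much double robustness remains in general. For $\mu$ of mass zero, let $\|\mu\|_{\rm KR}$ be the supremum of $\int f\,d\mu$ over 1-Lipschitz $f$. Define
$$
\rho=\int\Big|\frac{\hat\alpha(x)}{\alpha(x)}-1\Big|\,W_1(\hat P_x,P_x)\,P_X(dx),\qquad \omega(x)=x\sqrt{d+\log(4\Lambda/x)}.
$$
Below, $c$ and $C$ are universal positive constants.

**Theorem 3 (Sharp remainder).** *Suppose all outcome laws are supported in the unit ball of $\mathbb R^d$.*

*(a) For every finite signed $Q$ of mass one on the ball, with $\epsilon=\|Q-\mathbb P\|_{\rm KR}$,*
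$$
W_1(\nu_Q,\mathbb P)\le C\epsilon\sqrt{d+\log(2\|Q\|/\epsilon)}.
$$

*(b) For $d\ge3$ and $n\ge 2$, both versions satisfy*
$$
E\,W_1(\nu_n,\mathbb P)\le C\omega(\rho)+C_{d,\Lambda}\,n^{-1/d}\sqrt{\log n}.
$$

*(c) There is a universal $\Lambda$ with the following property. For all $d\ge1$ and $r\in(0,1]$, some distribution and nuisances with $\rho\le r$ have $\lim_nW_1(\nu_n,\mathbb P)\ge c\min\{1,\omega(r)\}$ almost surely.*

Part (b) needs no density or smoothness. It covers nearest neighbor outcome models, whose $\chi^2$ error is infinite when $P_x$ is atomless. Its second term is within $\sqrt{\log n}$ of the minimax rate with counterfactual data (Singh and Póczos, 2018). By comparison, the sample size bound of Guan et al. (2026) has an exponent quadratic in $d$, although it also accounts for neural approximation and discretization.

The factor $\sqrt{d+\log(1/\rho)}$ is a cost of the method. A probability measure closest to $Q$ in $\|\cdot\|_{\rm KR}$ has error at most $2\epsilon$.

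## 5 Discussion of implications and extensions

**Underestimated weights are safe.** If $\hat\alpha\le\alpha$, then $\mathsf a\le\mathsf p$, and the fresh version is consistent by Cor. 1. The face experiment of Luedtke and Fukumizu misspecifies the weights by scaling some of them down. Scaling some of them up would be a harder test.

**Resampling can be safer than the true outcome model.** Suppose $X$ takes finitely many values. Split the sample into two equal folds, and let $\hat P_x$ resample the treated outcomes with $X=x$ from the other fold. Let $N_x^j$ and $T_x^j$ count the units and treated units with $X=x$ in fold $j$. Each treated unit in fold 1 with $X=x$ then has net weight
$$
\frac1n\Big\{\hat\alpha(x)+\frac{N_x^2-\hat\alpha(x)T_x^2}{T_x^1}\Big\}=\frac{\alpha(x)+o_P(1)}n,
$$
and likewise in fold 2. With probability tending to one, $Q_n\ge0$ and so $\nu_n=Q_n$. Attribute frequencies are then consistent for any $\hat\alpha$ and any dimension. The nearest neighbor models in the original experiments also resample training outcomes, unlike a conditional diffusion model that generalizes.

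**Scope.** Our results concern exact minimizers and exact sampling, and we report no experiments. They do not contradict the original generalization bound, whose entropy condition excludes $\Theta_b$. We have not determined how closely finite networks approach (2) and (3), or the corresponding limits for flow matching and language models.

# Appendices

## A Review: backward martingales

Let $\mathbf B_\mu$ be the law of the path $Y_t=Y_0+B_t$ with $Y_0\sim\mu$, extended linearly to signed $\mu$. We write $\mathbf B_\mu[\cdot]$ for integration. Let $\mathcal F_t=\sigma(Y_s:s\ge t)$. Martingales and stopping times refer to this filtration, with $t$ *decreasing*.

Let $\mu$ and $\mu'$ be finite, with $\mu'\ge0$ nonzero. The Markov property gives
$$
\frac{d\mathbf B_\mu}{d\mathbf B_{\mu'}}=\frac{\mu_t}{\mu'_t}(Y_t)\quad\text{on }\mathcal F_t,\ t>0.\tag{S1}
$$
This ratio is therefore a continuous $\mathbf B_{\mu'}$-martingale. By optional stopping, (S1) also holds at a stopping time $\sigma$, on $\{0<\sigma<\infty\}$.

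As $t\to\infty$, the ratio converges a.s. to the ratio of the total masses, because $\|\mu_t-\mu(\mathbb R^d)\gamma_t\|\to0$. If $\mu'=|\mu|$, the ratio is the conditional expectation of $(d\mu/d|\mu|)(Y_0)$, so it converges to this sign as $t\downarrow0$.

Doob's inequality gives
$$
\mathbf B_{\mu'}\{|\mu_s(Y_s)|\ge z\,\mu'_s(Y_s)\text{ for some }s\ge t\}\le\|\mu_t\|/z.\tag{S2}
$$
We also use Ville's inequality: a nonnegative martingale now at $x$ later reaches $z$ with probability at most $x/z$.

## B Proof of the generated law (Thm. 1)

**The minimizer.** Up to a constant, the risk is $\iint(q_t|\theta|^2-2\theta\cdot\nabla q_t)\,dx\,\varpi(t)\,dt$. Since $q_t$ is analytic and nonconstant, $\nabla q_t\neq0$ a.e. Pointwise minimization gives the a.e. unique solution
$$
\theta_b=\frac{\nabla q_t}{\max\{q_t,\ \sqrt t\,|\nabla q_t|/b\}}.
$$

**The surviving paths.** Let $\tau=\sup\{t>0:q_t(Y_t)\le0\}$, with $\sup\emptyset=0$. A path *survives* if $\tau=0$. By Appx. A, $\tau$ is an a.s. finite stopping time, and $\mathbf B_{Q^-}(\tau=0)=0$. Hence
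$$
S_Q:=\mathbf B_Q(\,\cdot\,;\tau=0)=\mathbf B_{Q^+}(\,\cdot\,;\tau=0)
$$
is nonnegative, and its time-zero marginal is $\nu_Q$. On $\{\tau>0\}$ we have $q_\tau(Y_\tau)=0$. So (S1) shows that $\mathbf B_Q$ vanishes on the $\mathcal F_\tau$-measurable subsets of $\{\tau>0\}$. Therefore
$$
S_Q=\mathbf B_Q\quad\text{on }\mathcal F_\sigma,\text{ for every stopping time }\sigma\ge\tau.\tag{S3}
$$
In particular, $S_Q$ has mass one. Also $S_Q=\mathbf B_Q(\,\cdot\,;\tau<t)$ on $\mathcal F_t$, so
$$
\|\mathrm{Law}_{S_Q}(Y_t)-q_t\|\le\mathbf B_{|Q|}(\tau\ge t).\tag{S4}
$$

**The sampler.** Under $\mathbf B_{\rm Leb}$, the path reversed from $\overline t$ is a Brownian motion. Relative to this measure, $S_Q$ has density $q_t(Y_t)1\{\tau<t\}$ on $\mathcal F_t$. This is a Doob transform. By Girsanov's theorem, the reversed path under $S_Q$ solves the sampling equation with drift $\nabla\log q_t$.

That drift equals $\theta_b$ until $\sqrt t\,|\nabla\log q_t(Y_t)|$ reaches $b$. This quantity is continuous on $[\underline t,\overline t]$ along surviving paths, so the probability that it reaches $b$ tends to zero. The equation with bounded drift $\theta_b$ has a unique law, also up to stopping times. Hence the two path laws merge in total variation as $b\to\infty$, if they have the same initial law.

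By (S4), the initial laws merge as $\overline t\to\infty$. Finally, $Y_{\underline t}\to Y_0$ as $\underline t\to0$.

**The contraction.** We use the argument of Crandall and Tartar (1980). By homogeneity, $S_Q$ is defined and has mass $Q(\mathbb R^d)$ whenever that mass is positive. If $Q\le Q''$, then $Q^+\le Q''^+$ and $q_t\le q_t''$, so $S_Q\le S_{Q''}$. Taking $Q''=Q\vee Q'$ gives
$$
\|S_Q-S_{Q'}\|\le(Q''-Q)(\mathbb R^d)+(Q''-Q')(\mathbb R^d)=\|Q-Q'\|.\tag{S5}
$$
∎

## C Proofs of the high-dimensional limit (Thm. 2 and Cor. 1)

### C.1 Reductions

Replacing one unit changes $Q_n$ by at most $4\Lambda/n$ in norm. By (S5) and the Efron–Stein inequality, $\nu_n\{V\in D\}$ has variance $O(1/n)$. So it suffices to find the limit of its mean.

In the fresh version, $n^{-1}\sum_i(1-w_i)\hat H_{X_i}\to\mathsf r$ in norm, by the law of large numbers in $L^1$. By (S5), we may replace this average by $\mathsf r$. The total mass becomes $1+o_P(1)$. All masses are bounded, so we may ignore the event that it is nonpositive.

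Both versions now have the form
$$
Q=\frac1n\sum_{i=1}^n\sum_{j=0}^{M}c_{ij}\,\delta_{(V^{ij},G^{ij})}+\mathsf s\otimes N(0,\Sigma_n).
$$
The labels $(c_{ij},V^{ij})_j$ are i.i.d. over $i$, with $|c_{ij}|\le\Lambda$. The $G^{ij}$ are i.i.d. $N(0,\Sigma_n)$ and independent of the labels. Put $\mathsf m=E\sum_jc_{1j}^+\delta_{V^{1j}}$.

- In the fresh version, $M=0$, $c_{i0}\ge0$, $\mathsf s=\mathsf r$ and $\mathsf m=\mathsf a$.
- In the cached version, $\mathsf s=0$ and $\mathsf m=\mathsf b$.

In both cases $EQ=\mathbb P$. The atoms are a.s. distinct, so $Q^+$ consists of the positive atoms and $\mathsf s^+\otimes N(0,\Sigma_n)$.

Write paths as $Y_t=(V_t,G_t)$, and let $\varphi_t$ be the $N(0,\Sigma_n+tI)$ density. For $G_0\sim N(0,\Sigma_n)$, let $L_t=\gamma_t(G_t-G_0)/\varphi_t(G_t)$. Then $\log L_t$ has mean $I_n(t)=\frac12\log\det(I+\Sigma_n/t)$ and variance
$$
\operatorname{tr}\{\Sigma_n(\Sigma_n+tI)^{-1}\}=-2tI_n'(t).
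$$
By C4, this variance and $\operatorname{tr}\Sigma_n$ are both of order $\log n$, uniformly for $t$ in compact subsets of $(0,\infty)$. Chebyshev's inequality now gives, in probability,
$$
L_t/n\to0\quad(t>t_*),\qquad L_t/n\to\infty\quad(t<t_*).\tag{S6}
$$

### C.2 Three lemmas on survival

**Lemma S1 (Above the collapse time).** *For $t>t_*$, $E\|q_t-\mathsf p_t\otimes\varphi_t\|\to0$ and $E\,\mathbf B_{|Q|}(\tau\ge t)\to0$.*

*Proof.* Let $\mathsf u=E\sum_j|c_{1j}|\delta_{V^{1j}}$ and fix $\eta>0$. Split each kernel $\gamma_t(z-G^{ij})$ according to whether it exceeds $\eta n\varphi_t(z)$.

The large parts contribute at most $2\Lambda(M+1)\Pr(L_t>\eta n)\to0$ to $E\|q_t-Eq_t\|$. At a point $(x,z)$, the contribution of the small parts to $q_t$ has variance at most $K\eta\,\mathsf u_t(x)\varphi_t(z)^2$, where $K$ does not depend on $n$ or $\eta$. Its mean absolute deviation therefore integrates to at most $\int\min\{\sqrt{K\eta\,\mathsf u_t},\,2\mathsf u_t\}\,dx$. This vanishes as $\eta\to0$, by dominated convergence, which proves the first claim.

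By (S2), $\mathbf B_{\mathbb P}(\tau\ge t)\le\|q_t-\mathsf p_t\otimes\varphi_t\|$. The argument above also gives $E\||Q|_t-\mathsf v_t\otimes\varphi_t\|\to0$, where $\mathsf v=\mathsf u+|\mathsf s|$. Since $\{\tau\ge t\}\in\mathcal F_t$, for every $K'$ we have
$$
E\,\mathbf B_{|Q|}(\tau\ge t)\le o(1)+K'E\,\mathbf B_{\mathbb P}(\tau\ge t)+\int(\mathsf v_t-K'\mathsf p_t)^+.
$$
Let $n\to\infty$ and then $K'\to\infty$. ∎

Split the law of the attribute path $(V_t)$ under $ES_Q$ as $S_n^{\rm new}+S_n^{\rm copy}$, according to whether the path starts from the continuous part or from an atom. Then $S_n^{\rm new}\le\mathbf B_{\mathsf s^+}$, and $S_n^{\rm copy}=h_n\mathbf B_{\mathsf m}$ for some $0\le h_n\le1$.

**Lemma S2 (New outcomes).** *Let $\Omega=\{\mathsf s_t(V_t)>0\text{ for all }t\in(0,t_*]\}$. Then $S_n^{\rm new}\to\mathbf B_{\mathsf s^+}(\,\cdot\,;\Omega)$ in norm. Under the limit, $V_{t_*}$ has density $(\mathsf s_*)^+$.*

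*Proof.* Assume $\mathsf s\ne0$, so that we are in the fresh version. Draw the path from the normalization of $\mathsf s^+\otimes N(0,\Sigma_n)$, independently of the data. (If $\mathsf s^+=0$, there is nothing to prove.)

Fix $t_+>t_*$. If $\mathsf s_t(V_t)>0$ on $(0,t_+]$, then $q_t(Y_t)>0$ there, since the atoms are nonnegative. By Lem. S1, such a path survives with probability tending to one. These events increase to $\Omega$ as $t_+\downarrow t_*$.

Now fix $t<t_*$, and let $l_i=\gamma_t(G_t-G^{i0})/\{n\varphi_t(G_t)\}$. A change of measure and (S6) give
$$
E\Big[1\wedge\sum_il_i\Big]\le nE[1\wedge l_1]=E[(n/L_t)\wedge1]\to0.
$$
Thus $q_t(Y_t)/\varphi_t(G_t)=\mathsf s_t(V_t)+o_P(1)$. A path with $\mathsf s_t(V_t)<0$ therefore survives with probability tending to zero.

Almost every path outside $\Omega$ has $\mathsf s_t(V_t)<0$ at some rational $t<t_*$. To see this, let $\tau'=\sup\{t\le t_*:\mathsf s_t(V_t)\le0\}$. If the martingale $(\mathsf s_t/|\mathsf s|_t)(V_t)$ is zero at $\tau'>0$, it stays zero until it first becomes negative. By analyticity it is a.s. nonzero at all rational times, so it becomes negative immediately. This proves the convergence.

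Finally, the argument for (S3) shows that $\mathbf B_{\mathsf s^+}(\,\cdot\,;\tau'=0)=\mathbf B_{\mathsf s}(\,\cdot\,;\tau'<t_*)$ on $\sigma(V_{t_*})$. The event $\{\tau'<t_*\}$ equals $\{\mathsf s_*(V_{t_*})>0\}$, which gives the density. ∎

The next lemma is the main step. Given the attribute path near $t_*$, the survival of an atom depends asymptotically on neither its weight nor its starting attribute.

**Lemma S3 (Copied outcomes).** *For each $t_-<t_*$, there are $\mathcal F_{t_-}$-measurable functions $\tilde h_n$ of the attribute path with $\mathbf B_{\mathsf m}|h_n-\tilde h_n|\to0$.*

*Proof.* By symmetry, start the path at atom $(1,j)$ and work on the event $c_{1j}>0$. Fix $t_+>t_*$ and let $T=[t_-,t_+]$. Write
$$
q_t(Y_t)=n^{-1}\chi_t\,\gamma_t(G_t-G_0)+\tilde q_t(Y_t),
$$
where $\tilde q$ omits the atoms of unit 1. For $j'\ne j$, we have $|G^{1j'}-G_0|\to\infty$ in probability, so $\gamma_t(G_t-G^{1j'})/\gamma_t(G_t-G_0)\to0$ uniformly on $T$. Hence $\chi_t=c_{1j}\gamma_t(V_t-V_0)+o_P(1)$ uniformly on $T$.

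*Times outside $T$.* Lem. S1 handles $t\ge t_+$. At time $t_-$, the terms of $\tilde q$ have total absolute value $O_P(\varphi_{t_-}(G_{t_-}))$, by Markov's inequality conditionally on the path. By (S6), the atom's own term is of larger order. So the nonnegative martingale
$$
\frac{(Q^-)_t(Y_t)}{n^{-1}c_{1j}\gamma_t(Y_t-Y_0)}
$$
is $o_P(1)$ at $t_-$. By Ville's inequality, it stays below one on $(0,t_-]$ with probability tending to one. Survival is thus decided on $T$.

*Times in $T$.* For a constant $K>0$, define
$$
\mathcal E_n(K)=\{n^{-1}K\gamma_t(G_t-G_0)+\tilde q_t(Y_t)>0\text{ for all }t\in T\}.
$$
These events increase with $K$. We claim that, for each $K>1$,
$$
\Pr\mathcal E_n(K)\le\Pr\mathcal E_n(1/K)+o(1).\tag{S7}
$$

Condition on the other units and on $(Y_t)_{t\ge t_-}$. Then $G_0$ is Gaussian with covariance $t_-\Sigma_n(\Sigma_n+t_-I)^{-1}$. Shift it by
$$
\Delta=a\,\Sigma_nG_{t_-}/\operatorname{tr}\Sigma_n,\qquad a=3(t_+/t_-)\log K,
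$$
holding the conditioning variables fixed. The squared Mahalanobis length of $\Delta$ is $O_P(1/\operatorname{tr}\Sigma_n)$, so the joint law changes by $o(1)$ in total variation.

Uniformly on $T$,
$$
(G_t-G_0)^\top\Sigma_nG_{t_-}=t_-\operatorname{tr}\Sigma_n+O_P\big(\sqrt{\operatorname{tr}\Sigma_n}\big).
$$
It follows that
$$
\log\frac{\gamma_t(G_t-G_0-\Delta)}{\gamma_t(G_t-G_0)}=\frac{\Delta\cdot(G_t-G_0)}t-\frac{|\Delta|^2}{2t}=\frac{a\,t_-}t+o_P(1).
$$
With probability tending to one, this exceeds $2\log K$ throughout $T$. In that case $\mathcal E_n(K)$ for $G_0$ implies $\mathcal E_n(1/K)$ for $G_0+\Delta$. This proves (S7).

For large $K$, we have $1/K\le\chi_t\le K$ on $T$, except with arbitrarily small limiting probability. By (S7), survival then coincides with $\mathcal E_n(1)$ up to probability $o(1)$.

The event $\mathcal E_n(1)$ depends only on $(V_t)_{t\in T}$, the detail path and the other units. The last two are independent of the labels of unit 1 and of the attribute path, and their law does not depend on $j$. So we may take $\tilde h_n=\Pr\{\mathcal E_n(1)\mid(V_t)_{t\in T}\}$. Weighting by $c_{1j}^+$ and summing over $j$ completes the proof. ∎

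### C.3 Proof of Thm. 2

Part (a) follows from (S4) and Lem. S1.

For (b), let $h$ be a weak subsequential limit of $h_n$ in $L^2(\mathbf B_{\mathsf m})$, and let $S^{\rm copy}=h\mathbf B_{\mathsf m}$. By part (a), $V_t$ has density $\mathsf p_t$ under $S^{\rm copy}+\mathbf B_{\mathsf s^+}(\,\cdot\,;\Omega)$ for every $t>t_*$. Path continuity extends this to $t_*$. By Lem. S2, $V_{t_*}$ has density $\mathsf p_*-(\mathsf s_*)^+$ under $S^{\rm copy}$.

By Lem. S3, $h$ is $\mathcal F_t$-measurable for every $t<t_*$. For bounded measurable $f$, conditioning on $\mathcal F_t$ therefore gives
$$
S^{\rm copy}[f(V_0)]=S^{\rm copy}\Big[\frac{(f\mathsf m)_t}{\mathsf m_t}(V_t)\Big].
$$
Letting $t\uparrow t_*$ and using bounded convergence, we obtain
$$
S^{\rm copy}[f(V_0)]=\int\frac{(f\mathsf m)_*}{\mathsf m_*}\{\mathsf p_*-(\mathsf s_*)^+\}\,dx .
$$
The right side does not depend on the subsequence. In the cached version it gives (3). In the fresh version, $\mathsf p_*-(\mathsf r_*)^+=\mathsf p_*\wedge\mathsf a_*$, and adding the limit from Lem. S2 gives (2). ∎

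### C.4 Proof of Cor. 1

Let $\mathcal K$ be the posterior kernel of $V_0$ given $V_{t_*}$ under the prior $\bar{\mathsf b}$. Formula (3) says that $\nu_\infty-\bar{\mathsf b}=\mathcal K(\mathsf p_*-\bar{\mathsf b}_*)$, which gives the cached bound in (c). Formula (2) removes mass $\int(\mathsf r_*)^-$ from $\mathsf a$ and adds mass $\int(\mathsf r_*)^+$, which gives the fresh bound.

Gaussian convolution strictly reduces the norm of a nonzero measure of mass zero. By (c), the cached limit can therefore equal $\mathsf p$ only if $\bar{\mathsf b}=\mathsf p$, and the converse is clear. With both nuisances correct, $\mathsf b=2\mathsf p-P(A=a^\star)\,\mathrm{Law}(V\mid A=a^\star)$. This proves (b).

For (a), if $\mathsf r\ge0$, then (2) equals $\mathsf a+\mathsf r=\mathsf p$. If $\mathsf r\le0$, then (2) has the form (3) with $\mathsf a$ in place of $\mathsf b$, so it equals $\mathsf p$ exactly when $\mathsf a\propto\mathsf p$.

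In the remaining case $\mathsf r^+$ and $\mathsf r^-$ are both nonzero. Let $D$ be a Hahn positive set for $\mathsf r$. If $\mathsf r_*\ge0$ everywhere, then $\nu_\infty(D^c)=\mathsf a(D^c)>\mathsf p(D^c)$. Otherwise the expectation in (2) is below one for every $v$. Since $\mathsf a(D)\ge\mathsf p(D)/\Lambda>0$, we get $\nu_\infty(D)<\mathsf a(D)+\mathsf r(D)=\mathsf p(D)$. ∎

## D Proof of the Wasserstein upper bounds (Thm. 3(a) and (b))

We compare $\nu_Q$ with $\mathbb P$ at a single random noise level, which avoids a sum over scales. This is in the spirit of the random partitions of Lee and Naor (2005).

### D.1 An auxiliary process

Assume $0<\epsilon\le1/2$, since the other cases are trivial, and let $e=Q-\mathbb P$. Couple $e^-$ and $e^+$ optimally, and spread each coupled pair along its segment by length measure. This gives a measure $F$ of mass $\epsilon$, on pairs of a point $y$ and a unit vector $v$, such that
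$$
\int\phi\,de=\int v\cdot\nabla\phi(y)\,F(dy,dv)\quad\text{for all }\phi\in C^1.
$$
Let $\lambda$ be its $y$-marginal. In D.1–D.3, $\mathbb E$ and $\Pr$ refer to $(Y_0,v)\sim F/\epsilon$ and $Y_t=Y_0+B_t$. With $p_t=\mathbb P*\gamma_t$, define
$$
\xi_t=\frac{v\cdot B_t}{\sqrt t},\qquad Z_t=\sqrt t\,\frac{p_t}{\lambda_t}(Y_t),\qquad\sigma_z=\sup\{t:Z_t\le z\}.
$$
The process $Z_t/\sqrt t$ is a positive martingale. By Appx. A and martingale convergence, $Z_t\to\infty$ as $t\to\infty$ and $Z_t\to0$ as $t\to0$. Thus $0<\sigma_z<\infty$ a.s.

Let $\sigma\in(0,\infty)$ be a stopping time. By (S1), the law of $(Y_0,v)$ given $\mathcal F_\sigma$ is $\gamma_\sigma(Y_\sigma-y)F(dy,dv)/\lambda_\sigma(Y_\sigma)$. Taking $\phi=\gamma_t(x-\cdot)$ above then gives
$$
\sqrt\sigma\,\frac{e_\sigma}{\lambda_\sigma}(Y_\sigma)=\mathbb E[\xi_\sigma\mid\mathcal F_\sigma].\tag{S8}
$$
For $\mathcal F_\sigma$-measurable $\Psi$, whenever the right sides are integrable,
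$$
\mathbf B_{\mathbb P}[\Psi]=\epsilon\,\mathbb E[\Psi Z_\sigma/\sqrt\sigma],\qquad\mathbf B_e[\Psi]=\epsilon\,\mathbb E[\Psi\xi_\sigma/\sqrt\sigma].\tag{S9}
$$

### D.2 Controlling the noise at a random level

At a general stopping time $\xi$ can be large, by the law of the iterated logarithm. The next lemma shows that the levels of $Z$ cannot select such times.

**Lemma S4.** *For every $z>0$, $\Xi_z:=\sup\{|\xi_t|:z/2\le Z_t\le z\}$ satisfies $\mathbb E\,\Xi_z^2\le C$.*

*Proof.* Use the clock $u=\log t$, in which $\xi$ is a stationary Gaussian Markov process with covariance $\exp(-|u-u'|/2)$. Fix integers $j$ and $m\ge1$. On $[j-m,j+m]$, write $\xi(u)$ as its conditional mean given the endpoints plus a bridge $\zeta_{j,m}(u)$. The two endpoint coefficients are nonnegative and sum to $\cosh\{(u-j)/2\}/\cosh(m/2)$. The bridge is independent of the path $Y$ outside the open interval, and $\mathbb E\sup|\zeta_{j,m}|^4\le Cm$.

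The event
$$
\mathcal A_{j,m}=\{Z(j-m)\le z,\ \ Z(u)>z\text{ for all }u\ge j+m\}
$$
is thus independent of $\zeta_{j,m}$. It forces $j-m\le\log\sigma_z<j+m$, so it occurs for at most $2m$ values of $j$. Hence $T_m:=\max_j1_{\mathcal A_{j,m}}\sup|\zeta_{j,m}|$ satisfies $\mathbb ET_m^4\le Cm^2$.

Let $J=\lfloor\log\sigma_z\rfloor$, and let $N\ge1$ be the least integer such that $Z(u)<z/2$ for all $u\le J-N$. Ville's inequality for $Z_t/\sqrt t$, started at $\sigma_z$, gives $\Pr(N>m)\le2\exp(-m/2)$.

For $m\ge N$, the event $\mathcal A_{J,m}$ occurs. Put $x_m=\sup_{|u-J|\le m}|\xi(u)|$ and $\varrho=1/\cosh(1/2)<1$. The decomposition gives
$$
x_m\le\varrho\,x_{m+1}+T_{m+1}\qquad(m\ge N).
$$
Since $x_m$ a.s. grows at most polynomially, iteration yields $\Xi_z\le x_N\le\sum_{m>N}\varrho^{m-N-1}T_m$. The $L^4$ norm of $\varrho^{m-N-1}1\{m>N\}$ decays exponentially in $m$. The Minkowski and Cauchy–Schwarz inequalities finish the proof. ∎

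Now set $\sigma=\max\{\epsilon^2,\tau,\sigma_1\}$.

**Lemma S5.** *We have $\mathbb E|\xi_\sigma|\le C$ and $\mathbf B_{\mathbb P}[\sqrt\sigma]+S_Q[\sqrt\sigma]\le C\epsilon$.*

*Proof.* The events $\{\sigma=\epsilon^2\}$ and $\{Z_\sigma=1\}$ contribute at most $\mathbb E|\xi_{\epsilon^2}|+\mathbb E\,\Xi_1\le C$ to $\mathbb E|\xi_\sigma|$. Outside them, $\sigma=\tau$ and $Z_\sigma>1$. There $p_\sigma(Y_\sigma)=-e_\sigma(Y_\sigma)$, so (S8) gives $Z_\sigma\le\mathbb E[|\xi_\sigma|\mid\mathcal F_\sigma]$.

For $z=2,4,8,\dots$, let $\mathcal C_z=\{\sigma=\tau,\ z/2<Z_\sigma\le z\}$. By Lem. S4,
$$
\tfrac z2\Pr(\mathcal C_z)\le\mathbb E[|\xi_\sigma|;\mathcal C_z]\le C\sqrt{\Pr(\mathcal C_z)}.
$$
The middle term is therefore at most $2C^2/z$. Summing over $z$ proves the first claim.

By (S9),
$$
\mathbf B_{\mathbb P}[\sqrt\sigma]\le\epsilon+\epsilon\,\mathbb E[Z_\sigma;\sigma>\epsilon^2]\le\epsilon(2+\mathbb E|\xi_\sigma|).
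$$
By (S3) and (S9), $S_Q[\sqrt\sigma]=\mathbf B_{\mathbb P}[\sqrt\sigma]+\epsilon\,\mathbb E\xi_\sigma$. ∎

### D.3 Proof of part (a)

It suffices to consider 1-Lipschitz $f$ with $|f|\le1$. Let $\Delta f=f(Y_\sigma)-f(Y_0)$. By (S3),
$$
\int f\,d(\nu_Q-\mathbb P)=-S_Q[\Delta f]+\mathbf B_e[f(Y_\sigma)]+\mathbf B_{\mathbb P}[\Delta f].\tag{S10}
$$

Let $R=\sup_{\epsilon^2\le t\le1}|B_t|/\sqrt t$. Apply Gaussian concentration on each of the $O(\log(1/\epsilon))$ dyadic time intervals. For a suitable $K=C\sqrt{d+\log(\|Q\|/\epsilon)}\ge2$, this gives $E[R^2;R>K]\le\epsilon/\|Q\|$.

We have $|\Delta f|\le K\sqrt\sigma+2\cdot1\{R>K\}$, and $S_Q\le\mathbf B_{|Q|}$. By Lem. S5, the first and third terms in (S10) are at most $CK\epsilon$ in absolute value.

For the second term, condition on $(Y_0,v)$. The process $v\cdot B_t/t$ is a Brownian motion in the clock $1/t$, and $1/\sigma$ is a bounded stopping time. Hence $\mathbb E[f(Y_0)\xi_\sigma/\sqrt\sigma]=0$. If $|\Delta f|>K\sqrt\sigma$, then $\sigma\le1$, and both $|\Delta f|/\sqrt\sigma$ and $|\xi_\sigma|$ are at most $R$. By (S9),
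$$
|\mathbf B_e[f(Y_\sigma)]|=\epsilon\,\big|\mathbb E[\xi_\sigma\,\Delta f/\sqrt\sigma]\big|\le\epsilon\big\{K\,\mathbb E|\xi_\sigma|+E[R^2;R>K]\big\}\le CK\epsilon.
$$
∎

### D.4 Proof of part (b)

Let $\bar Q=EQ_n$. Then $\bar Q-\mathbb P=\int(\hat\alpha/\alpha-1)(P_x-\hat P_x)\,dP_X$, so $\|\bar Q-\mathbb P\|_{\rm KR}\le\rho$.

For $\mu=Q_n-\bar Q$ we use the usual dyadic argument (see Weed and Bach, 2019). Partition $[-1,1]^d$ into a family $\mathcal D_j$ of $2^{jd}$ equal cubes. Telescoping piecewise constant approximations of a Lipschitz function gives
$$
\|\mu\|_{\rm KR}\le C_d\Big(2^{-J}\|\mu\|+\sum_{j\le J}2^{-j}\sum_{I\in\mathcal D_j}|\mu(I)|\Big).
$$
Each unit's measure has norm at most $2\Lambda$, so $\sum_I\operatorname{Var}\mu(I)\le4\Lambda^2/n$. The inner sum thus has mean at most $2\Lambda\,2^{jd/2}/\sqrt n$. Taking $2^J\asymp n^{1/d}$ gives $E\|\mu\|_{\rm KR}\le C_d\Lambda n^{-1/d}$.

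The function $\omega$ is increasing, concave and subadditive on $[0,4\Lambda]$. Part (a) and Jensen's inequality complete the proof. ∎

## E Proof of the Wasserstein lower bound (Thm. 3(c))

For $l\in(0,1/2]$ and a one-dimensional Brownian motion $x_t$ started at $l$, let
$$
\mathcal E=\{x_t>0\text{ for }t\le l^2,\ \ x_t>-t/l\text{ for }t\ge l^2\}.
$$
By scaling, its probability is a universal constant $c_0>0$. Put $K=4/c_0$.

Let $\mu$ and $\mu^0$ be finitely supported probability measures, with $\mu$ supported on $\{y_1=0\}$. Let $\mu^R$ and $\mu^L$ be the translates of $\mu$ by $+l$ and $-l$ in the first coordinate. Let $X\in\{0,1\}$, with $P(X=1)=\eta\le1/2$, and take
$$
P_0=\hat P_0=\mu^0,\quad P_1=\mu^R,\quad\hat P_1=\mu^L,\quad\alpha\equiv2,\quad\hat\alpha\equiv2(K+1).
$$
Then $\rho=2K\eta l$ and
$$
\bar Q=(1-\eta)\mu^0+\eta\mu^R+K\eta(\mu^R-\mu^L).
$$
All supports are finite, so Thm. 1 gives $\nu_n\to\nu_{\bar Q}$ almost surely.

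Start a path from $\mu^R$, and suppose its first coordinate satisfies $\mathcal E$. Along the path, $\mu^R_t>\mu^L_t$ for $t\le l^2$, and $\mu^L_t<3\mu_t$ for $t\ge l^2$. The path therefore survives if
$$
\mu_t^0(Y_t)\ge6K\eta\,\mu_t(Y_t)\quad\text{for all }t\ge l^2.\tag{S11}
$$

Suppose that, given $\mathcal E$, with probability at least $1/2$ the path satisfies (S11) and starts at distance at least $1/2$ from $\operatorname{supp}\mu^0$. Let $f=\frac12\wedge\operatorname{dist}(\cdot,\operatorname{supp}\mu^0)$. By (1), $\int f\,d\nu_{\bar Q}\ge K\eta c_0/4=\eta$, whereas $\int f\,d\mathbb P\le\eta/2$. Hence $W_1(\nu_{\bar Q},\mathbb P)\ge\eta/2$. We arrange this in two ways.

**The logarithmic term.** Let $\mu=\delta_0$ and $\mu^0=\delta_{(1,0,\dots,0)}$. On $\mathcal E$, for $t\ge l^2$,
$$
\frac{\mu_t^0}{\mu_t}(Y_t)=\exp\Big(\frac{x_t}t-\frac1{2t}\Big)\ge\exp(-1/l^2).
$$
Take $l^2=2/\log(1/r)$ and $\eta=r/(2Kl)$. For $r$ at most a universal $r_0$, we have $l\le1/2$ and $3r/l\le\sqrt r$, so (S11) holds on $\mathcal E$. The error is at least $cr\sqrt{\log(1/r)}$. For $r>r_0$, the example for $r_0$ gives a constant error. This proves the claim when $d$ is bounded.

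**The dimension term.** Let $m=d-1$ be large, $s=1/(2\sqrt m)$ and $l^2=16/m$. Let $\mu$ be uniform on $\{0\}\times\{\pm s\}^m$, and let $\mu^0$ be the empirical law of $N=\lfloor\exp(m/16)\rfloor$ draws from $\mu$.

Let $t=l^2$, and let $U$ be a uniform sign times $s$ plus independent $N(0,t)$ noise. Then
$$
E\,\chi^2(\mu^0_t\,\|\,\mu_t)\le\frac{\{1+E\tanh^2(sU/t)\}^m}N\le\frac{(1+2s^2/t)^m}N\le\frac{\exp(m/32)}N\to0.
$$
By Hoeffding's inequality, a new draw from $\mu$ lies within distance $1/2$ of $\operatorname{supp}\mu^0$ with probability at most $N\exp(-m/8)\to0$. For large $d$, we can therefore fix $\mu^0$ so that this probability is at most $1/4$ and $\|\mu^0_{l^2}-\mu_{l^2}\|\le1/8$.

By (S2), with probability at least $3/4$ we have $\mu_t^0(Y_t)\ge\mu_t(Y_t)/2$ for all $t\ge l^2$. This ratio involves only the last $m$ coordinates, so both requirements are independent of $\mathcal E$. They hold together with probability at least $1/2$.

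Take $\eta=\min\{1/(12K),\,r/(2Kl)\}$. Then (S11) holds on this event, $\rho\le r$, and the error is at least $c\min\{1,r\sqrt d\}$. The larger of the two lower bounds is at least $c\min\{1,\omega(r)\}$. ∎
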